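# Support union recovery with far fewer samples than relevant covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for block $\ell_1/\ell_2$ regularization in multivariate regression take the sample size $n$ to exceed the size $s$ of the support union. We ask whether the estimator needs this, and show that it does not. With many tasks sharing a standardized Gaussian design on $p$ covariates, it exactly recovers support unions of size up to $n^2/[4\log(p-s)]$, and no choice of coefficients or regularization parameter does better. More generally, we obtain a sharp threshold in the regime $n=o(s)$. It is governed by the Frobenius norm of the matrix whose spectral norm is the sparsity-overlap function. If the columns are not standardized, the threshold drops to $s\asymp n^{3/2}/\sqrt{\log p}$. For $K$ tasks with Gaussian coefficients and $\log p\ll K\ll s$, the standardized threshold matches, including the constant, a lower bound valid for all estimators. When $K$ is not large compared with $n$, attaining it uses additional artificial tasks.

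## 1 Introduction

Block-structured penalties are a standard way of selecting covariates for several regressions at once. Consider the model

$$Y=XB^*+W, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is a design common to $K$ tasks, $W\in\mathbb R^{n\times K}$ is noise, and $B^*\in\mathbb R^{p\times K}$ has rows $\beta_i^*$. The *support union* $S=\{i:\beta^*_i\ne0\}$, of size $s$, is estimated by the set of non-zero rows of a solution $\widehat B$ of

$$\min_B\Big\{\frac1{2n}\|Y-XB\|_F^2+\lambda_n\sum_{j=1}^p\|\beta_j\|_2\Big\}. \tag{2}$$

Obozinski, Wainwright and Jordan [6] showed that, for a fixed number of tasks and a standard Gaussian design, this succeeds once $n>2\psi(B^*)\log(p-s)$. Their *sparsity-overlap function* is $\psi(B^*)=\|\zeta^T\zeta\|_2$, where $\zeta$ has rows $\beta_i^*/\|\beta_i^*\|_2$, $i\in S$. This extends the Lasso threshold of [12], and was itself extended to task-specific designs in [13].

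For orthogonal tasks $\psi=s/K$, so with enough tasks the formula would fall below $s$. The analysis cannot follow it there, since it inverts $X_S^TX_S$. Indeed, when $n<s$, the product $XB^*$ does not determine $B^*$ even if $S$ is known. On the other hand, the converse in [7] only rules out solutions that are close to $B^*$. This leaves a natural question: *can the program (2) select exactly the right covariates when they outnumber the observations, and if so, by how much?*

Other methods can work with $s>n$. Estimators that fit the covariance of the responses can identify on the order of $n^2$ covariates in the limit of infinitely many uncorrelated tasks [1, 8]. The strongest finite-sample results we know for a common design are those of Fengler et al. [4], for complex Gaussian coefficients. They show that non-negative least squares on the sample covariance handles $s\lesssim n^2/\log^2(p/s)$ when $K\gg s$. They also show that an exponential-time likelihood search recovers $S$ exactly in this range when $K\gtrsim(s/n)^2\log^2(p/s)\log p$. For an independent design in each task, the order $K\asymp(s/n)^2\log p$ was established in [9]. The program (2) is known to admit a reformulation in terms of $YY^T$ [5, 10], but we know of no support recovery guarantee for it under a common random design with $s>n$.

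Our main result is that, for $n=o(s)$, the performance of (2) is governed by the control parameter

$$\theta:=\frac{n^2}{4\big[s\log(p-s)+V\big(\sqrt{\log(p-s)}+\sqrt{\log s}\big)^2\big]}, \tag{3}$$

with a sharp threshold at $\theta=1$. For unit rows, standardized columns and negligible noise, $V=\|\zeta^T\zeta\|_F^2-s$. The result holds for deterministic $B^*$. In the real-valued version of the model of [4], it gives exact recovery by a convex program, removes the factor $\log^2(p/s)$ from the number of tasks, and identifies the optimal constant. It also enlarges the range of $s$ by a logarithmic factor when $p\ge s^{1+\epsilon}$.

Section 2 states the results and their consequences. Section 3 proves the threshold, and Section 4 proves two general lower bounds. Standard probabilistic estimates are deferred to the appendix.

### 1.1 Notations

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $x_j=X_j/\sqrt n$ for the rescaled columns of $X$, and

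$$g_i=\|\beta_i^*\|_2^2,\qquad \bar s=s/n,\qquad a=\sqrt{\log(p-s)},\qquad b=\sqrt{\log s}.$$

All parameters may depend on $n$, and $\lambda_n>0$ is deterministic. The abbreviation w.h.p. means with probability tending to one. Bounds $O(\cdot)$ and $o(\cdot)$ on random quantities hold w.h.p., uniformly over covariate indices.

## 2 Main result and some consequences

The entries of $W$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The vectors $x_j$ are i.i.d. and independent of $W$, and follow one of two laws:

- In the *Gaussian* design of [6], $x_j\sim N(0,I_n/n)$.
- In the *standardized* design, $x_j$ is uniform on the unit sphere. This is what one obtains by normalizing the columns of a Gaussian design.

We also allow $Y$ in (2) to be replaced by $[\,Y\ \ \sqrt{n\tau}\,I_n\,]$ for some $\tau\ge0$, which appends $n$ artificial tasks. The case $\tau=0$ is the unmodified estimator.

Let $\Gamma=B^{*T}B^*+\sigma^2I_K$ be the covariance of the responses, and set

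$$\omega=\|\Gamma\|_2,\qquad c=\frac{\operatorname{tr}\Gamma}{n}+\tau,\qquad \phi(B^*)=\|\Gamma\|_F^2-\sum_{i\in S}g_i^2 .$$

We call $\phi$ the *Frobenius overlap*. The quantity $V$ in (3) is

$$V=\phi(B^*)\quad\text{(standardized)},\qquad V=\phi(B^*)+nc^2\quad\text{(Gaussian)}.$$

With $L$ a fixed constant, we assume the following.

$(A0)$ **Few samples:** $n\to\infty$, $n=o(s)$ and $p\ge2s$.

$(A1)$ **Comparable rows:** $\min_{i\in S}g_i\to1$ and $\max_{i\in S}g_i\le L$.

$(A2)$ **Many tasks:** $\omega=o(c)$.

$(A3)$ **Spread overlap:** $s\omega\le L(s+V)$.

The first part of $(A1)$ is a choice of units. When $\tau=0$, $(A2)$ says that the effective rank of $\Gamma$ is much larger than $n$. For the standardized design, it can always be met by increasing $\tau$, which does not change $\theta$. Assumption $(A3)$ holds if the non-zero rows of $B^*$ are orthonormal, or if its columns are orthogonal with equal length.

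### 2.1 Statement of main result

We say that (2) *succeeds* if it has a unique solution and that solution has row support $S$. For $\mu\in\mathbb R$, define

$$h(\mu)=\frac1n\sum_{i\in S}(g_i-\mu)_+,\qquad \lambda(\mu)=\sqrt c\,\Big(1-\frac{h(\mu)}{2c}\Big). \tag{4}$$

**Theorem 1.** *Assume $(A0)$–$(A3)$, for either design, and fix $\epsilon>0$.*

*(a) If $\theta\ge1+\epsilon$, then (2) succeeds w.h.p. with $\lambda_n=\lambda(\mu)$, where $\mu=(1+\epsilon)^{-1/4}a/(a+b)$.*

*(b) Suppose that $\epsilon\le\theta\le1-\epsilon$, and that $s^{1-o(1)}$ rows of $B^*$ have norm $1+o(1)$. Then for any sequence $\lambda_n$, w.h.p. no solution of (2) has row support $S$.*

The first term in the denominator of (3) is a barrier for every coefficient matrix.

**Theorem 2.** *Assume only $(A0)$, for either design, and let $n^2\le4(1-\epsilon)s\log(p-s)$. Then for any $K$, $B^*$, $\sigma>0$, $\tau$ and $\lambda_n$, the probability that (2) succeeds tends to zero. If also $s<n(n+1)/2$, then w.h.p. no solution has row support $S$.*

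For Gaussian coefficients, the contribution of $\phi$ to the second term is a barrier for every estimator.

**Theorem 3.** *Assume $(A0)$ and $\log p=o(\min\{n,K\})$, for either design. Let $S$ be uniform among sets of size $s$, and let the rows $\beta_i^*$, $i\in S$, be i.i.d. $N(0,I_K/K)$. Put*

$$n_0=\frac{2(s+K\sigma^2)(a+b)}{\sqrt K}.$$

*If $n\le(1-\epsilon)n_0$, then $\mathbb P[\widehat S=S]\to0$ for every estimator $\widehat S(X,Y)$.*

**Remarks.** In Theorem 1(a), every row of $\widehat B$ has norm $O(\sqrt{n/s})$. The solution is therefore useless as an estimate of $B^*$, although its support is exactly right. Its row norms estimate something else: for most $i\in S$, we have $2\sqrt c\,\|\widehat\beta_i\|_2=\|\beta_i^*\|_2^2-\mu+o(1)$. In this regime the program soft-thresholds the *squared* row norms.

### 2.2 Some consequences of Theorem 1

The most favorable case is that of orthonormal rows, which requires $K\ge s$. If $K\sigma^2=o(s)$, then $\omega\to1$, $\phi=o(s)$ and $\operatorname{tr}\Gamma\sim s$, so that $(A1)$–$(A3)$ hold with $\tau=0$.

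**Corollary 1 (Orthonormal rows).** *Under $(A0)$ and these conditions, the threshold $\theta=1$ for the unmodified program lies at*

$$n\sim2\sqrt{s\log(p-s)}\quad\text{(standardized)},\qquad n\sim\big[2s(a+b)\big]^{2/3}\quad\text{(Gaussian)}.$$

Thus the bound of Theorem 2 is attained. Moreover, standardization changes the exponent of the sample complexity, even though it multiplies each column by only $1+o(1)$.

Well above the threshold, the successful part of the regularization path has a simple description. It is proved at the end of Section 3.

**Corollary 2 (The upper half of the path).** *Assume $(A0)$–$(A3)$, with $\tau=0$, $\max_ig_i\to1$, $K\sigma^2=o(s)$ and $\theta\to\infty$. The smallest parameter at which $\widehat B=0$ is $(1+o(1))\sqrt{s/n}$. For $\lambda_n=\alpha\sqrt{s/n}$ with $\alpha$ fixed, the program succeeds w.h.p. if $1/2<\alpha<1$, and fails w.h.p. if $\alpha<1/2$ or $\alpha>1$.*

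Next, take the Gaussian coefficients of Theorem 3, with $\log p=o(K)$. Standard concentration bounds give $g_i=1+o(1)$ and $\omega=O(1+s/K+\sigma^2)$. Chebyshev's inequality gives

$$\phi=\sum_{i\ne l}\langle\beta_i^*,\beta_l^*\rangle^2+2\sigma^2\sum_ig_i+K\sigma^4\sim\frac{(s+K\sigma^2)^2}{K}.$$

Applying Theorem 1 conditionally on $B^*$, we obtain the following.

**Corollary 3 (Optimality among all estimators).** *Consider the standardized design with Gaussian coefficients, $p\ge2s$, $\sigma=O(1)$ and $\log p\ll K\ll s$. Let $n\sim tn_0$ with $t>0$ fixed. If $t<1$, every estimator fails w.h.p. If $t>1$, the program (2) with $\tau=s$ and suitable $\lambda_n$ succeeds w.h.p. One may take $\tau=0$ when $K^3\gg s^2\log p$.*

In this range the sample complexity keeps falling below $s$ as tasks are added, at the rate $K^{-1/2}$ rather than the rate $K^{-1}$ of [6].

Finally, consider selecting the $s$ largest values of $\|X_j^TY\|_2$. For unit rows, Lemma 5 below, with $\mu=L$, places its threshold at $n^2=4(V+s)(a+b)^2$. This agrees with (3) when $V\gg s$. When $V\ll s$, the program (2) recovers support unions larger by the factor $(1+b/a)^2$, which can be as large as four.

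## 3 Proof of Theorem 1

Write $\lambda=\lambda_n$. Let $\bar Y$ be the response matrix, including any artificial tasks, divided by $\sqrt n$. Set $C=\bar Y\bar Y^T$, so that $\mathbb EC=cI$. For a vector $u$ indexed by covariates, let $D(u)=\sum_ju_jx_jx_j^T$.

**High-level proof outline.** As in [6, 12], we use a primal-dual witness obtained by restricting the program to $S$. The vectors $x_i$, $i\in S$, are linearly dependent, but the matrices $x_ix_i^T$ are not, so we work with the row norms of $\widehat B$. We first locate these in $\ell_2$. We then determine each of them by a leave-one-out argument, in the spirit of [3].

For $d\ge0$, put

$$R=I+D(d),\qquad Q=\lambda^{-2}R^{-1}CR^{-1}.$$

Part (a) of the next lemma is a form of the reformulation in [5, 10].

**Lemma 1.** *The following hold for the program (2), and for its restriction to any set of covariates.*

*(a) Solutions correspond one-to-one, through $d_j=\|\widehat\beta_j\|_2/\lambda$, to vectors $d\ge0$ such that*

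$$x_j^TQx_j\le1\ \text{ for all }j,\qquad\text{with equality if }d_j>0. \tag{5}$$

*(b) All solutions have the same $Q$. If $C\succ0$, they also have the same $R$.*

*(c) The trace of $Q$ is non-increasing in $\lambda$.*

*Proof.* Let $\Theta=(\bar Y-\sum_jx_j\widehat\beta_j^T)/\lambda$. The optimality conditions are $\|\Theta^Tx_j\|_2\le1$, with equality if $d_j>0$, and $\widehat\beta_j=\lambda d_j\Theta^Tx_j$. They give $\bar Y=\lambda R\Theta$, so $Q=\Theta\Theta^T$ and (5) holds. Conversely, given (5), these formulas define a pair $(\Theta,\widehat B)$ satisfying the optimality conditions.

By duality, $\Theta$ is the unique minimizer of $\frac12\|\Theta\|_F^2-\langle\bar Y,\Theta\rangle/\lambda$ subject to $\max_j\|\Theta^Tx_j\|_2\le1$. If $C\succ0$, then $\Theta$ has rank $n$, so it determines $R$. This proves (b).

For (c), let $\Theta'$ be the minimizer at $\lambda'<\lambda$. Adding the two optimality inequalities gives $\langle\bar Y,\Theta'-\Theta\rangle\ge0$. Optimality of $\Theta$ then gives $\|\Theta'\|_F\ge\|\Theta\|_F$. ∎

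Let $\widehat Q$ be the matrix $Q$ of the program restricted to $S$. It is independent of $X_{S^c}$. A solution of (2) with row support $S$ also solves the restricted program, so its existence implies

$$x_i^T\widehat Qx_i=1\quad(i\in S),\qquad x_j^T\widehat Qx_j\le1\quad(j\in S^c). \tag{6}$$

### 3.1 Probabilistic tools

The three lemmas of this subsection are proved in the appendix. Given independent vectors $z_l$, each following one of the two design laws, and a deterministic symmetric matrix $T$, define

$$N(T)=\sum_{l,m}T_{lm}z_lz_m^T-\frac{\operatorname{tr}T}{n}I .$$

**Lemma 2.** *As $n\to\infty$, the following hold w.h.p.*

*(a) $\|N(T)\|_F=(1+o(1))\|T\|_F$, $\ \|N(T)\|_2=O(\|T\|_F/\sqrt n+\|T\|_2)$, and $|\operatorname{tr}N(T)|\le\|T\|_F$.*

*(b) If $n\ll s\ll n^2$, then $\|\sum_{i\in J}x_ix_i^T\|_2$ is $O(\bar s)$ for $J=S$. For any $k=o(s)$, it is $o(\bar s)$ uniformly over $J\subset S$ with $|J|\le k$.*

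*(c) If $n\ll s\ll n^2$, then $\|D(\delta)\|_F^2\ge\frac12\|\delta\|_2^2$ for all $\delta\in\mathbb R^S$.*

For a symmetric matrix $M$, let $q_j(M)=x_j^TMx_j-\operatorname{tr}M/n$. Put $M^\flat=M$ for the Gaussian design and $M^\flat=M-(\operatorname{tr}M/n)I$ for the standardized design, so that $q_j(M)=q_j(M^\flat)$. Call $M$ *moderate* if

$$\|M\|_F=O(n/\sqrt{\log p})\quad\text{and}\quad\|M\|_2=o(n/\log p).$$

Call it *negligible* if, in addition, $\|M\|_F=o(n/\sqrt{\log p})$.

**Lemma 3.** *Suppose $p\to\infty$ and $\log p=o(n)$. Let $J$ be a fixed non-empty set of covariates. For $j\in J$, let $M_j$ be independent of $x_j$, with the $M_j^\flat$ uniformly moderate and $\|M_j^\flat\|_F=f+o(n/\sqrt{\log p})$ for a deterministic $f$. Then, for either sign,*

$$\max_{j\in J}\pm q_j(M_j)\le\frac{2f}n\sqrt{\log|J|}+o(1).$$

*Equality holds if all the $M_j$ equal a single matrix independent of $(x_j)_{j\in J}$. In particular, $q_j(M_j)=o(1)$ if the $M_j$ are negligible.*

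The last lemma produces false inclusions without any bound on the norms of $Q$.

**Lemma 4.** *Let $p-s\to\infty$, and let $Q$ and $T$ be symmetric matrices independent of $X_{S^c}$, with*

$$\operatorname{tr}[Q(I+T)]\ge n,\qquad\|T\|_2=o(1),\qquad\|T\|_F^2\le4(1-\epsilon)\log(p-s).$$

*For the standardized design, assume also that $\operatorname{tr}T=0$ and $Q\ne I$. Then, conditionally on $(Q,T)$, w.h.p. some $j\in S^c$ has $x_j^TQx_j>1$.*

### 3.2 Construction of the primal-dual witness

For the rest of Section 3, assume $(A0)$–$(A3)$ and that $\theta$ is bounded away from zero. Then $s+V=O(n^2/\log p)$, and consequently

$$s\omega=O\Big(\frac{n^2}{\log p}\Big),\qquad \bar s=O\Big(\frac n{\log p}\Big),\qquad\omega=o\Big(\frac n{\log p}\Big),\qquad\log p=o(n). \tag{7}$$

We also have $c\ge(1-o(1))\bar s\to\infty$. For the Gaussian design, $c=O(\sqrt{n/\log p})$.

Let the vectors $z_l$ be the $x_i$, $i\in S$, followed by the $K$ columns of $W/(\sigma\sqrt n)$. Let $G$ be the Gram matrix of the rows of $B_S^*$ followed by the rows of $\sigma I_K$. Then $C=cI+N(G)$, and $G$ has the same non-zero eigenvalues as $\Gamma$. Since $\|\Gamma\|_F^2\le\omega nc$, Lemma 2(a) and $(A2)$ give

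$$A:=C/c-I,\qquad\|A\|_2=o(1). \tag{8}$$

Put $h=2c(1-\lambda/\sqrt c)$. We say that $\lambda$ has *level* $\mu\in[-1/4,L]$ if $h=h(\mu)+O(1)$. In particular, $\lambda(\mu)$ has level $\mu$. Throughout this subsection, $\lambda$ has level $\mu$.

**A reference matrix.** Define $u_i^\circ=(g_i-\mu)_+$ for $i\in S$, and

$$P=C-D(u^\circ)+h(\mu)I,\qquad\eta=\frac2n\Big(V+\sum_{i\in S}\min(g_i,\mu)^2\Big)^{1/2}.$$

For $i\in S$, let $y_i=\sum_{l\ne i}G_{il}z_l$ and

$$P^{(i)}=P-x_iy_i^T-y_ix_i^T-\min(g_i,\mu)\,x_ix_i^T .$$

Both are independent of $x_i$. Row $i$ of $G$ has squared norm $\beta_i^{*T}\Gamma\beta_i^*\le L\omega$, so $y_i$ is sub-Gaussian with variance proxy $O(\omega/n)$. Hence $\|y_i\|_2=O(\sqrt\omega)$.

Set $\nu_i=q_i(P^{(i)})$ for $i\in S$, and $\nu_j=q_j(P)$ for $j\in S^c$.

**Lemma 5.** *The following hold w.h.p.*

*(a) $x_i^TPx_i=c+\min(g_i,\mu)+\nu_i+o(1)$ for $i\in S$, and $x_j^TPx_j=c+\nu_j+o(1)$ for $j\in S^c$.*

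*(b) $\max_{j\in S^c}\nu_j=a\eta+o(1)$, $\ \max_{i\in S}|\nu_i|\le b\eta+o(1)$, and $\sum_{i\in S}\nu_i^2=o(s)$.*

*(c) For any fixed $J\subset S$ of size $s^{1-o(1)}$, $\ \min_{i\in J}\nu_i=-b\eta+o(1)$.*

*Proof.* We have $P=cI+N(T^\circ)$, where $T^\circ=G-\operatorname{diag}(u^\circ,0)$ satisfies

$$\|T^\circ\|_F^2=\phi+\sum_{i\in S}\min(g_i,\mu)^2,\qquad\|T^\circ\|_2=O(\omega).$$

By Lemma 2(a) and (7), $P^\flat$ is moderate, $\|P^\flat\|_F=n\eta/2+o(n/\sqrt{\log p})$, and $\operatorname{tr}P/n=c+o(1)$. The term $nc^2$ in the Gaussian value of $V$ arises here as $\|cI\|_F^2$. The same statements hold for $P^{(i)}$, because $\|P-P^{(i)}\|_F=O(\sqrt\omega)$.

Part (a) follows from $\|x_i\|_2=1+o(1)$ and $x_i^Ty_i=O(\sqrt{\omega\log p/n})=o(1)$. The first two claims of (b) follow from Lemma 3. The third follows from Markov's inequality, since

$$\mathbb E[\nu_i^2\mid P^{(i)}]\le2\|P^{(i)\flat}\|_F^2/n^2,$$

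which is $O(1/\log p)$ whenever $P^{(i)\flat}$ is moderate.

For (c), shrink $J$ so that $|J|=o(s)$ while still $|J|=s^{1-o(1)}$. Obtain $T^J$ from $T^\circ$ by setting the rows and columns in $J$ to zero, and let $P^J=cI+N(T^J)$. Then $\|T^\circ-T^J\|_F^2=O(|J|\omega)=o(n^2/\log p)$ and $\|T^\circ-T^J\|_2=O(\omega)$. For $i\in J$, the matrix $P^{(i)}-P^J$ is therefore negligible and independent of $x_i$, so $\nu_i=q_i(P^J)+o(1)$. The equality case of Lemma 3 applies to $P^J$. ∎

Since $b\eta=O(1)$, there is a constant $L'$ such that w.h.p. $|\nu_i|\le L'$ for all $i\in S$. Put $U=L+L'+2$.

**The witness.** We use the variables $u=2\lambda\sqrt c\,d\in\mathbb R^S_+$, so that $u_i=2\sqrt c\,\|\widehat\beta_i\|_2$. In these variables,

$$F(u)=\frac{D(u)-hI}{2c},\qquad H(u)=(I+F(u))^{-1},\qquad Q(u)=H(u)(I+A)H(u).$$

The function $\Psi(u)=2c\operatorname{tr}[CH(u)]+c\sum_iu_i$ has partial derivatives

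$$\gamma_i(u)=c\,\big(1-x_i^TQ(u)x_i\big).$$

Thus (5), restricted to $S$, is the optimality condition for $\Psi$ over $u\ge0$. Our witness $\widehat u$ is the minimizer of $\Psi$ over the box $[0,U]^S$. We will show that the upper constraints are inactive.

Since $-O(1)\le h\le(5/4+o(1))c$, Lemma 2(b) gives $\frac13I\preceq I+F(u)\preceq O(1)I$ throughout the box. This has two consequences.

First, the second derivative of $\Psi$ in a direction $\delta$ is $\operatorname{tr}[D(\delta)HD(\delta)Q]\ge\kappa\|D(\delta)\|_F^2$, for a constant $\kappa>0$. Let $u'$ lie in the box, put $\delta=\widehat u-u'$, and let $\gamma'$ be any vector with $\langle\gamma',\delta\rangle\ge0$. Optimality gives $\langle\gamma(\widehat u),\delta\rangle\le0$, so

$$\kappa\|D(\delta)\|_F^2\le\langle\gamma'-\gamma(u'),\delta\rangle. \tag{9}$$

Second, expanding $H=I-FH$ gives $Q=I+A-2F$ up to a quadratic remainder. That is,

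$$cQ(u)=P-D(u-u^\circ)+(h-h(\mu))I+\mathcal R(u), \tag{10}$$

where, in both the spectral and Frobenius norms,

$$\|\mathcal R(u)\|=O\big(\|cF(u)\|\,(\|F(u)\|_2+\|A\|_2)\big).$$

**Lemma 6.** *W.h.p., $\|\widehat u-u^\circ\|_2=o(\sqrt s)$, $\ \|F(\widehat u)\|_2=o(1)$, and $cQ(\widehat u)-P$ is negligible.*

*Proof.* By Lemma 2(a), $cF(u^\circ)$ has Frobenius norm $O(\sqrt s)$ and spectral norm $O(\sqrt{\bar s})$. Since $\|I\|_F=\sqrt n=o(\sqrt s)$, equations (8) and (10) show that $E^\circ:=cQ(u^\circ)-P$ has Frobenius norm $o(\sqrt s)$.

Apply (9) with $u'=u^\circ$ and $\gamma'_i=(\mu-g_i)_+$. This vector is admissible because it is non-negative and vanishes where $u_i^\circ>0$. By Lemma 5(a),

$$\gamma'_i-\gamma_i(u^\circ)=x_i^T(E^\circ+\mu I)x_i+\nu_i+o(1).$$

By Lemmas 5(b) and 2(c), the right side of (9) is at most

$$\|E^\circ+\mu I\|_F\|D(\delta)\|_F+o(\sqrt s)\|\delta\|_2=o(\sqrt s)\,\|D(\delta)\|_F .$$

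Thus $\|D(\delta)\|_F$ and $\|\delta\|_2$ are both $o(\sqrt s)$.

All entries of $\delta$ are bounded by $U$, and all but $o(s)$ of them are $o(1)$. Lemma 2(b) therefore gives $\|D(\delta)\|_2=o(\bar s)$. It follows that $cF(\widehat u)$ has Frobenius norm $O(\sqrt s)$ and spectral norm $o(\bar s)$, so $\|F(\widehat u)\|_2=o(1)$. By (10), $cQ(\widehat u)-P$ has Frobenius norm $o(\sqrt s)$ and spectral norm $o(\bar s)$. It is negligible by (7). ∎

We now pass from an $\ell_2$ description to one that holds in every coordinate. Define

$$\widehat\mu=c\,\big(1-\operatorname{tr}Q(\widehat u)/n\big).$$

**Lemma 7.** *W.h.p., $\widehat u$ gives the unique solution of the restricted program, so that $\widehat Q=Q(\widehat u)$. Moreover,*

$$\widehat u_i=\big(g_i-\widehat\mu+\nu_i+o(1)\big)_+\qquad(i\in S), \tag{11a}$$

$$c\,(x_j^T\widehat Qx_j-1)=\nu_j-\widehat\mu+o(1)\qquad(j\in S^c), \tag{11b}$$

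$$\min(\widehat\mu,1)=\min(\mu,1)+o(1). \tag{11c}$$

*Proof.* With $Q(\widehat u)$ in place of $\widehat Q$, equation (11b) follows from Lemmas 6 and 3.

*Removing one covariate.* Fix $i\in S$. Let $\bar Y^{(i)}=\bar Y-x_i\beta_i^{*T}$, where $\beta_i^*$ is zero on artificial tasks. Then $\bar Y^{(i)}\beta_i^*=y_i$, and $C^{(i)}=\bar Y^{(i)}\bar Y^{(i)T}$ satisfies $\|C^{(i)}-C\|_2=O(\sqrt\omega)=o(c)$.

Let $u^{(i)}$ minimize $\Psi$, with $C^{(i)}$ in place of $C$, over the points of the box with $u_i=0$. Put $H_i=H(u^{(i)})$ and $Q^{(i)}=H_iC^{(i)}H_i/c$. These objects are independent of $x_i$.

*Restoring it.* Let $\tilde u=u^{(i)}+\widehat u_ie_i$, $\ \xi=H_ix_i$ and $\rho=x_i^T\xi$. The Sherman–Morrison formula gives

$$H(\tilde u)=H_i-t\,\xi\xi^T,\qquad t=\frac{\widehat u_i}{2c+\rho\widehat u_i}.$$

Hence $H(\tilde u)\bar Y=H_i\bar Y^{(i)}+\xi w^T$, where $w=(1-t\rho)\beta_i^*-t\bar Y^{(i)T}\xi$. Since $t=O(1/c)$ and $\|\bar Y^{(i)}\|_2=O(\sqrt c)$, we have $\|w\|_2^2=g_i+o(1)$. Therefore

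$$\Delta:=cQ(\tilde u)-cQ^{(i)}=\xi v^T+v\xi^T+\|w\|_2^2\,\xi\xi^T, \tag{12}$$

where

$$v=(1-t\rho)H_iy_i-tc\,Q^{(i)}x_i,\qquad\|v\|_2=O(\sqrt\omega).$$

*Effect on the other coordinates.* For $l\in S\setminus\{i\}$, we can write $x_l^T\Delta x_l=(x_l^T\xi)(x_l^Tv')$, where $v'=2v+\|w\|_2^2\xi$ has norm $O(\sqrt\omega)$. Since $H_ix_l$ is bounded and independent of $x_i$, we have $(x_l^T\xi)^2=O(\log p/n)$.

Also $\sum_l(x_l^T\xi)^2=O(\bar s)$, so only $O(s/\sqrt{\log p})=o(s)$ indices have $(x_l^T\xi)^2>\sqrt{\log p}/n$. Apply Lemma 2(b) separately to these indices and to the rest. By (7),

$$\sum_{l\ne i}(x_l^T\Delta x_l)^2\le\frac{\log p}{n}\,o(\bar s\omega)+\frac{\sqrt{\log p}}n\,O(\bar s\omega)=o(1).$$

Now use (9) with $u'=\tilde u$ and $\gamma'_l=c(1-x_l^TQ^{(i)}x_l)$. Here $\delta_i=0$, and $\langle\gamma',\delta\rangle\ge0$ by optimality of $u^{(i)}$. Since $\gamma'_l-\gamma_l(\tilde u)=x_l^T\Delta x_l$, Lemma 2(c) gives $\|D(\widehat u-\tilde u)\|_F=o(1)$. The resolvent identity and Lemma 6 then yield

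$$\|cQ(\widehat u)-cQ^{(i)}-\Delta\|_F=o(1),\qquad\|H_i-I\|_2=o(1). \tag{13}$$

*Effect on coordinate $i$.* By (13), $\rho$ and $x_i^TQ^{(i)}x_i$ are both $1+o(1)$. By independence, $x_i^TH_iy_i=O(\sqrt{\omega\log p/n})=o(1)$. As $tc=\widehat u_i/2+o(1)$, equation (12) gives

$$x_i^T\Delta x_i=g_i-\widehat u_i+o(1).$$

Next, $cQ^{(i)}-P^{(i)}$ differs from $cQ(\widehat u)-P$ by $O(\sqrt\omega)$ in Frobenius norm. It is therefore negligible, and it is independent of $x_i$. Furthermore, $c\operatorname{tr}Q^{(i)}/n=c-\widehat\mu+O(\sqrt{\omega/n})$. Lemma 3 gives $c\,x_i^TQ^{(i)}x_i=c-\widehat\mu+\nu_i+o(1)$. Combining these estimates with (13),

$$\widehat u_i-\gamma_i(\widehat u)=g_i-\widehat\mu+\nu_i+o(1).$$

By optimality over the box, $\widehat u_i$ is the projection of this number onto $[0,U]$.

*Removing the box.* By Lemmas 5(b) and 6, some $i$ has both $\nu_i=o(1)$ and $\widehat u_i=u_i^\circ+o(1)<U$. For this $i$, we get $(g_i-\widehat\mu)_+=(g_i-\mu)_++o(1)$. Since $g_i\ge1-o(1)$, this implies (11c).

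In particular $\widehat\mu\ge-1/2$, so every $\widehat u_i$ is less than $U$. Hence (11a) holds, and $\widehat u$ satisfies (5) on $S$. Uniqueness follows from Lemma 1(b), equation (8) and Lemma 2(c). ∎

### 3.3 Inclusion and exclusion

Put $\mu^*=a/(a+b)$, which lies in $[1/2,1)$. Definition (3) can be rewritten as

$$\frac2n\sqrt{V+s\mu^{*2}}=\frac1{(a+b)\sqrt\theta}. \tag{14}$$

For part (a), let $r=(1+\epsilon)^{-1/4}$ and $\mu=r\mu^*$. Then $\widehat\mu=\mu+o(1)$ by (11c), and $\eta\le r^2/(a+b)$ by (14).

**Correct inclusion of the support.** By (11a) and Lemma 5(b),

$$\min_{i\in S}\widehat u_i\ge1-\mu-b\eta-o(1)\ge(1-r)\mu^*-o(1)>0 .$$

**Correct exclusion of the other covariates.** By (11b) and Lemma 5(b),

$$\max_{j\in S^c}c\,(x_j^T\widehat Qx_j-1)=a\eta-\mu+o(1)\le-r(1-r)\mu^*+o(1)<0 .$$

The witness therefore solves (2) and has row support $S$. By Lemma 1(b) and the strict inequality, every solution vanishes on $S^c$. Lemma 7 then gives uniqueness, which proves part (a).

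**Failure below the threshold.** For part (b), pass to a subsequence on which one of the following three cases holds.

*Case 1: $\lambda\le\lambda(-1/4)$, or $\lambda$ has a level tending to a negative limit.* At such a level, (11c) gives $\widehat\mu<0$, that is, $\operatorname{tr}\widehat Q>n$. By Lemma 1(c), this persists for smaller $\lambda$. Lemma 4 with $T=0$ shows that (6) fails w.h.p.

*Case 2: $h\le-U$.* Then $\lambda^2\ge c+U$. Lemma 5(a) with $\mu=L$, for which $P=C$, gives $x_i^TCx_i<\lambda^2$ for all $i\in S$. The restricted solution is zero, and (6) fails.

*Case 3: $\lambda$ has a level $\mu$ tending to a non-negative limit.* Let $m=\min(\mu,1)$, and suppose that a solution with row support $S$ exists with probability bounded away from zero.

Equation (11b) then forces $\widehat\mu\ge a\eta-o(1)$. Equation (11a), together with Lemma 5(c) for the rows of norm $1+o(1)$, forces $\widehat\mu\le1-b\eta+o(1)$. By (11c), $\widehat\mu=m+o(1)$, so

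$$a\eta\le m+o(1),\qquad b\eta\le1-m+o(1). \tag{15}$$

By definition, $\eta\ge(2-o(1))\sqrt{V+sm^2}/n$. Along a further subsequence, there are three possibilities.

- If $m\ge\mu^*$, then (14) gives $(a+b)\eta\ge\theta^{-1/2}-o(1)$. This contradicts the sum of the inequalities (15).
- If $m\le\mu^*$ and $m$ is bounded away from zero, then $\sqrt{V+sm^2}\ge(m/\mu^*)\sqrt{V+s\mu^{*2}}$. Hence $a\eta\ge m\theta^{-1/2}-o(1)$, which again contradicts (15).
- If $m\to0$, then (15) gives $V(a+b)^2=o(n^2)$. Since $\theta\le1-\epsilon$, eventually $n^2\le4(1-\epsilon/2)s\log(p-s)$. As $s=o(n^2)$, this contradicts Theorem 2, whose proof below does not use Theorem 1. ∎

*Proof of Corollary 2.* Here $c\sim s/n$. The solution vanishes exactly when $\lambda^2\ge\max_jx_j^TCx_j$, and this maximum is $(1+o(1))c$ by (8). This proves the first claim and covers $\alpha>1$.

For $1/2<\alpha<1$, equation (4) shows that $\lambda_n$ has level $2\alpha-1+o(1)$. Since $\theta\to\infty$ implies $(a+b)\eta\to0$, equations (11a)–(11c) give success as in part (a). For $\alpha<1/2$, Case 1 applies. ∎

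## 4 Proofs of the lower bounds

### 4.1 Proof of Theorem 2

Let $T=(n/s)\sum_{i\in S}x_ix_i^T-I$. By Lemma 2(a), $\|T\|_2=o(1)$ and $\|T\|_F^2=(1+o(1))n^2/s$. For the standardized design, $\operatorname{tr}T=0$.

If a solution has row support $S$, averaging the equalities in (6) gives $\operatorname{tr}[\widehat Q(I+T)]=n$. By Lemma 4, the inequalities in (6) then fail w.h.p., unless the design is standardized and $\widehat Q=I$.

It remains to treat that exception. In that case $C^{1/2}=\lambda R$ lies in $\lambda I+\mathcal U$, where $\mathcal U=\operatorname{span}\{x_ix_i^T:i\in S\}$. If $s<n(n+1)/2$, then $\mathcal U$ is a proper subspace of the symmetric matrices. Given $X$, the matrix $Y$ has a density, and the event has probability zero:

- If $K\ge n$, then $C$ has a density.
- If $K<n$ and $\tau=0$, then $C$ is singular, whereas $R$ is not.
- If $K<n$ and $\tau>0$, then $C^{1/2}$ is a real-analytic function of $Y$. Its values include $\sqrt\tau I+vv^T$ for every $v$, so they do not all lie in $\lambda I+\mathcal U$. The preimage of that set is therefore null.

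If $s\ge n(n+1)/2$, then almost surely $\mathcal U$ contains all symmetric matrices. Fix $j\in S^c$ and write $x_jx_j^T=D(\delta)$ with $\delta$ supported on $S$. Suppose $d$ is positive on $S$ and gives $Q=I$. Then $d+t(e_j-\delta)$ also satisfies (5) for small $t>0$, so the solution is not unique. ∎

### 4.2 Proof of Theorem 3

Maximum likelihood maximizes the probability of exact recovery under the uniform prior. It thus suffices to find, w.h.p., a set that is more likely than $S$.

Given $(X,S)$, the columns of $Y/\sqrt n$ are i.i.d. $N(0,\Sigma_S/K)$, where

$$\Sigma_S=\sum_{i\in S}x_ix_i^T+\frac{K\sigma^2}{n}I .$$

In this proof, let $C=YY^T/n$ and $c=(s+K\sigma^2)/n$, so that $c\to\infty$. Up to an additive constant and a factor $K/2$, the log-likelihood of a set $S'$ is

$$\mathcal L(S')=-\log\det\Sigma_{S'}-\operatorname{tr}(C\Sigma_{S'}^{-1}).$$

By Lemma 2(a), $\|\Sigma_S/c-I\|_2=o(1)$. Hence $w_l=\sqrt c\,\Sigma_S^{-1/2}x_l$ satisfies $\|w_l-x_l\|_2=o(1)$ for all $l$.

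The matrix $E=\Sigma_S^{-1/2}C\Sigma_S^{-1/2}-I$ is independent of $(X,S)$, and is distributed as $(n/K)N(I_K)$ with Gaussian $z_l$. By Lemma 2(a), $\sqrt{K/\log p}\,E$ is moderate, has Frobenius norm $(1+o(1))n/\sqrt{\log p}$, and has trace $o(n)$. Apply Lemma 3 to $S^c$ and to $S$. It provides $j\in S^c$ and $i\in S$ with

$$x_j^TEx_j-x_i^TEx_i=(2+o(1))\frac{a+b}{\sqrt K}. \tag{16}$$

For any symmetric $\Omega$ determined by $(X,S)$, Bernstein's inequality gives $\operatorname{tr}(E\Omega)=O(\|\Omega\|_F\sqrt{\log p/K})$ with probability $1-O(p^{-3})$. A union bound over $\Omega=w_lw_l^T-x_lx_l^T$ shows that (16) also holds with $w$ in place of $x$.

Put $Z=(w_jw_j^T-w_iw_i^T)/c$. The matrix $\Omega=(I+Z)^{-1}-I+Z$ has Frobenius norm $O(c^{-2})$. A union bound over all pairs $(i,j)$ gives $\operatorname{tr}(E\Omega)=o(c^{-2})$. For $S'=(S\setminus\{i\})\cup\{j\}$, we therefore have

$$\begin{aligned}\mathcal L(S')-\mathcal L(S)&=-\log\det(I+Z)-\operatorname{tr}\big[(I+E)\big((I+Z)^{-1}-I\big)\big]\\&=\operatorname{tr}(EZ)-\tfrac12\operatorname{tr}Z^2+o(c^{-2})\\&\ge\frac{(2+o(1))(a+b)}{c\sqrt K}-\frac{1+o(1)}{c^2}.\end{aligned}$$

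The last expression is positive when $n\le(1-\epsilon)n_0$. ∎

## 5 Discussion

Block $\ell_1/\ell_2$ regularization can select the right covariates long after it has ceased to estimate their coefficients. With many tasks it acts on the $n\times n$ matrix $YY^T$, and the bound $n^2/2>2s\log(p-s)$ is the usual Lasso threshold with the number of entries of that symmetric matrix as the sample size. Overlap still matters, but through the Frobenius norm of $\zeta^T\zeta$ rather than its spectral norm.

The analysis has several limits. Theorem 1(b) assumes that $\theta$ is bounded away from zero, so for $\theta\to0$ we prove failure only where Theorem 2 or 3 applies. When $K=O(n)$ we use artificial tasks, and we do not know whether they are needed. Near the threshold, our choice of $\lambda_n$ depends on the model parameters. Correlated designs, and the crossover at $n\asymp s$ to the threshold of [6], remain to be analyzed.

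## Appendix: Proofs of Lemmas 2–4

**Proof of Lemma 2.** (a) For a unit vector $v$, the variables $\langle z_l,v\rangle$ are independent, centered and sub-Gaussian, with variance $1/n$. The Hanson–Wright inequality and a $1/4$-net of the sphere [11] give the spectral bound.

Direct expansion gives $\mathbb E\|N(T)\|_F^2=(1+O(1/n))\|T\|_F^2$ and $\mathbb E[\operatorname{tr}N(T)]^2\le2\|T\|_F^2/n$. The latter proves the trace bound.

Let $Z$ have columns $z_l$. The gradient of $Z\mapsto\|N(T)\|_F$ has norm at most $2\|ZT\|_F$, and $\mathbb E\|ZT\|_F^2=\|T\|_F^2$. Both design laws satisfy a Poincaré inequality with constant $1/(n-1)$, and so does any product of them. Hence $\operatorname{Var}\|N(T)\|_F\le4\|T\|_F^2/(n-1)$, which proves the Frobenius estimate.

(b) Since $\log s=o(n)$, all Gaussian columns in $S$ have norm $1+o(1)$. It therefore suffices to prove (b) and (c) for one of the two designs. The Gaussian spectral norm bound [11] and a union bound over subsets give

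$$\max_{|J|\le k}\Big\|\sum_{i\in J}x_ix_i^T\Big\|_2=O\Big(1+\frac kn\log\frac{es}k\Big),$$

from which both claims follow.

(c) We use Lemma 2.1 of Bandeira et al. [2]. It states that, for $s$ independent uniform unit vectors in $\mathbb R^n$, the matrix $\mathcal K_{il}=\langle x_i,x_l\rangle^2$ satisfies

$$\|\mathcal K-\mathbb E\mathcal K\|_2=O\big(1/n+\sqrt s/n+s/n^2\big)$$

with probability $1-O(1/s)$. The claim follows because $\mathbb E\mathcal K\succeq(1-1/n)I$ and $\|D(\delta)\|_F^2=\delta^T\mathcal K\delta$. ∎

**Proof of Lemma 3.** Consider the Gaussian design and condition on $M_j$. Pass to a subsequence on which $f^2\log p/n^2\to v$ and $\log|J|/\log p$ converges. Diagonalizing $M_j$ and using $\|M_j\|_2=o(n/\log p)$, we find for each fixed $t\in\mathbb R$ that

$$\frac1{\log p}\log\mathbb E\exp\big(t\,q_j(M_j)\log p\big)\to vt^2 .$$

If $v=0$, Chernoff's bound gives $\max_j|q_j(M_j)|=o(1)$. If $v>0$, the Gärtner–Ellis theorem gives

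$$\mathbb P[\pm q_j(M_j)\ge z]=p^{-z^2/(4v)+o(1)}\qquad\text{for each fixed }z>0.$$

A union bound proves the inequality. Conditional independence proves the equality case.

For the standardized design, write $x_j=\xi_j/\|\xi_j\|_2$ with $\xi_j\sim N(0,I/n)$. Then $q_j(M_j)=\xi_j^TM_j^\flat\xi_j/\|\xi_j\|_2^2$, and the denominators are uniformly $1+o(1)$. ∎

**Proof of Lemma 4.** A non-zero centered Gaussian quadratic form $Z$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\mathbb P[Z>0]\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}.$$

In terms of $\xi\sim N(0,I/n)$, the event $x_j^TQx_j>1$ is $\{\xi^TQ\xi>1\}$ for the Gaussian design and $\{\xi^T(Q-I)\xi>0\}$ for the standardized design. Under the tilted law $N(0,(I+T)/n)$, the relevant form is non-constant and its mean is at least the threshold. The event thus has tilted probability at least $1/60$.

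Under the tilted law, the log-likelihood ratio has mean $(1+o(1))\|T\|_F^2/4$ and variance $\|T\|_F^2/2$. By Chebyshev's inequality, it exceeds its mean by more than $8\|T\|_F$ with probability less than $1/120$. Changing measure gives

$$\mathbb P[x_j^TQx_j>1]\ge(p-s)^{-1+\epsilon-o(1)}.$$

The claim follows because the $p-s$ columns in $S^c$ are independent. ∎

## References

[1] O. Balkan, K. Kreutz-Delgado, and S. Makeig. Localization of more sources than sensors via jointly-sparse Bayesian learning. *IEEE Signal Processing Letters*, 21(2), 2014.

[2] A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

[3] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proc. National Academy of Sciences*, 110(36), 2013.

[4] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire. Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Info Theory*, 67(5), 2021. arXiv:1910.11266.

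[5] S. Haghighatshoar and G. Caire. Multiple measurement vectors problem: A decoupling property and its applications. arXiv:1810.13421.

[6] G. Obozinski, M. J. Wainwright, and M. I. Jordan. High-dimensional union support recovery in multivariate regression. In *Neural Info. Proc. Systems (NIPS)*, 2008.

[7] G. Obozinski, M. J. Wainwright, and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, 39(1):1–47, 2011.

[8] P. Pal and P. P. Vaidyanathan. Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Processing*, 63(3), 2015.

[9] L. Ramesh, C. R. Murthy, and H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. *IEEE Trans. Info Theory*, 67(12), 2021.

[10] C. Steffens, M. Pesavento, and M. E. Pfetsch. A compact formulation for the $\ell_{2,1}$ mixed-norm minimization problem. *IEEE Trans. Signal Processing*, 66(6), 2018.

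[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Info Theory*, 55(5), 2009.

[13] W. Wang, Y. Liang, and E. P. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993.
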